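# When Is Adversarial Training with Generated Data Harmless? Sharp Thresholds in Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In two-stage adversarial training, a teacher labels generated data and a student is trained adversarially on these labels. Xing (2023) analyzed this method in high-dimensional linear regression, where simulations showed the student to be more robust than its teacher. We determine when such an improvement is guaranteed for every teacher, true parameter and attack norm. With unlimited generated data, it is guaranteed if and only if the pseudo-labels are noiseless and the training radius is at most $\kappa^2$ times the test radius. Here $\kappa$ is the $L^1$–$L^2$ constant of the features, so the threshold is $2/\pi$ for Gaussian features. With $n_2$ generated Gaussian samples in dimension $d$, we find the sharp threshold in closed form as a function of $d/n_2$. It has two branches and vanishes at $n_2=d$.

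## 1 Introduction

Extra unlabeled or generated data is one of the most effective ways to improve adversarial robustness (Carmon et al., 2019; Gowal et al., 2021; Xing, Song and Cheng, 2022). The usual method has two stages. Clean training produces a teacher, and adversarial training on the teacher's pseudo-labels produces a student.

Xing (2023) derived the asymptotic risk of this method for a ridge teacher, isotropic Gaussian features, Euclidean attacks and unlimited generated data. The pseudo-labels in that study carry Gaussian noise, and the training attack equals the test attack. In its ridgeless simulations, the student has lower adversarial risk than the teacher.

The second stage of this method sees no true label, so it cannot check whether it is making progress. This leads to the following question:

> *Can the second stage be run so that the student is never less robust than its teacher, however inaccurate the teacher is?*

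For the clean risk, only a copy of the teacher has this property. For the adversarial risk, nontrivial guarantees exist, and they can be described exactly. Our contributions are as follows:

- We characterize, for every feature distribution and attack norm, when one linear predictor is at least as robust as another under every true linear model. If the condition fails, the possible harm is unbounded (Section 3.1).
- We find all noise levels and training radii for which the second stage has this guarantee. For Gaussian features, the rule is to add no noise and to train at no more than $2/\pi$ of the test radius. The resulting student can still improve on its teacher by an unbounded factor (Section 3.2).
- We obtain the sharp threshold when the number of generated samples is proportional to the dimension. The guarantee is non-asymptotic, and its constants do not depend on the covariance, the attack or the teacher (Section 3.3).

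### 1.1 Related Works

**Adversarial Training in Linear Regression.** Javanmard et al. (2020) give exact asymptotics for adversarial training with isotropic features and Euclidean attacks. Xing, Zhang and Cheng (2021) and Scetbon and Dohmatob (2023) bound the risk of two-stage estimators in terms of the teacher's error. These bounds compare the student with the best robust model and do not exclude its being worse than the teacher.

For the noiseless isotropic problem, Xing, Zhang and Cheng (2021, Proposition 1) show that the robust optimum starts to shrink at radius $\sqrt{2/\pi}$ and reaches zero at $\sqrt{\pi/2}$. Our constant $2/\pi$ is the ratio of these radii, and our population counterexample builds on that problem.

**Safe Semi-Supervised Learning.** The requirement of doing no harm under any labeling comes from Loog (2016) and Krijthe and Loog (2018), who study clean transductive losses in classification. The closest result on robustness is that of Raghunathan et al. (2020). They show that robust self-training does not increase the standard error of an interpolating teacher, and that its robust error equals its standard error. Their model has noiseless labels and perturbations that leave the target unchanged. We allow noise, arbitrary teachers and full norm-ball attacks, and our conditions are necessary as well as sufficient.

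Dang et al. (2026) prove that self-distillation improves the clean risk of ridge regression, with a mixing weight that depends on the label distribution. Lee and Chung (2026) study why robust teachers can fail in adversarial distillation.

**High-Dimensional Statistics.** We use the convex Gaussian min-max theorem of Thrampoulidis et al. (2014), which builds on work of Gordon and Stojnic. The asymptotics of unpenalized robust regression are well understood (El Karoui et al., 2013; Thrampoulidis et al., 2018), and Lemma 3 is a standard calculation of this kind. Celentano and Montanari (2022) prove limits that hold over a broad class of convex penalties for least squares. Our Lemma 1 is also uniform over the penalty, but it compares training and test losses and has no additive error.

## 2 Model Setup

**Data generation model.** The feature vector $X\in\mathbb R^d$ has a finite second moment matrix $\Sigma=\mathbb E XX^\top\succ0$. The response is
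$$Y=X^\top\theta_0+\varepsilon,\qquad \mathbb E[\varepsilon\mid X]=0,\qquad \mathbb E\varepsilon^2<\infty .$$
A *label law* is a choice of $\theta_0$ and of the conditional law of $\varepsilon$. We write $\|\cdot\|$ for the Euclidean norm and set
$$\|v\|_\Sigma^2=v^\top\Sigma v,\qquad \ell(v)=\mathbb E|X^\top v|,\qquad \kappa=\min_{v\ne0}\frac{\ell(v)}{\|v\|_\Sigma}\in(0,1].$$
If $X\sim N(0,\Sigma)$, then $\ell(v)=c_0\|v\|_\Sigma$ and $\kappa=c_0:=\sqrt{2/\pi}$.

**Expected adversarial risk.** The attacker moves $X$ by at most $\epsilon$ in an arbitrary norm, whose dual norm is $\|\cdot\|_*$. The risk of $\theta$ is then
$$R_\epsilon(\theta)=\mathbb E\big(|Y-X^\top\theta|+\epsilon\|\theta\|_*\big)^2 .$$
In particular, $R_0$ is the clean risk.

**Two-stage adversarial training.** The first stage returns an arbitrary teacher $\widehat\theta$. Independently of it, we draw $n_2$ i.i.d. copies $x_i$ of $X$. Their pseudo-labels are $\widehat y_i=x_i^\top\widehat\theta+s\xi_i$, with independent $\xi_i\sim N(0,1)$. The student $\widetilde\theta$ is any minimizer of
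$$\frac1{n_2}\sum_{i=1}^{n_2}\big(|\widehat y_i-x_i^\top\theta|+\rho\epsilon\|\theta\|_*\big)^2. \tag{2.1}$$
Here $s\ge0$ is the pseudo-label noise level, and $\rho>0$ is the ratio of the training radius to the test radius. When $n_2=\infty$, the average is an expectation. Xing (2023) takes $s^2=\mathrm{Var}(\varepsilon)$, $\rho=1$ and $n_2=\infty$.

We call $\theta$ **safe** for $\widehat\theta$ if $R_\epsilon(\theta)\le R_\epsilon(\widehat\theta)$ under every label law.

**Remark 1.** Harm occurs already in the model of Xing (2023). Take as many labeled samples as dimensions, $\|\theta_0\|=\mathrm{Var}(\varepsilon)=1$, $\epsilon=0.3$ and ridge penalty $5$. Theorem 1 of that paper gives limits $\|\widehat\theta\|^2\approx0.0589$ and $\widehat\theta^\top\theta_0\approx0.1459$, so the teacher's limiting risk is about $1.93$. The student is zero whenever $\|\widehat\theta\|<c_0\epsilon(\|\widehat\theta\|^2+1)^{1/2}$, which holds here. Its risk is therefore $2$.

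## 3 Analyzing the Safety of the Second Stage

Section 3.1 describes the safe predictors. Sections 3.2 and 3.3 determine when (2.1) produces one, with unlimited and with finite generated data. All proofs are in the appendix.

### 3.1 Dominance Result

For a candidate $\theta$, define
$$v=\widehat\theta-\theta,\qquad t=\epsilon\|\theta\|_*,\qquad \Delta=\epsilon\big(\|\widehat\theta\|_*-\|\theta\|_*\big),$$
$$H=\|v\|_\Sigma^2+2t\,\ell(v)-(\Delta^2+2t\Delta).$$
The quantity $H$ is the change in risk when the teacher is exact and the labels are noiseless.

**Theorem 1 (Safe or Arbitrarily Harmful).** *The predictor $\theta$ is safe for $\widehat\theta$ if and only if*
$$w^\top\Sigma v\le\Delta\,\ell(w)\quad\text{for all }w\in\mathbb R^d. \tag{3.1}$$
*If (3.1) holds, the maximum of $R_\epsilon(\theta)-R_\epsilon(\widehat\theta)$ over label laws equals $H\le0$. Otherwise, for each fixed noise law, its supremum over $\theta_0$ is $+\infty$.*

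*For Gaussian features, (3.1) is equivalent to $\|v\|_\Sigma\le c_0\Delta$, and it implies that under every label law*
$$R_\epsilon(\widehat\theta)-R_\epsilon(\theta)\ge\Big(1-\frac2\pi\Big)\epsilon^2\big(\|\widehat\theta\|_*^2-\|\theta\|_*^2\big). \tag{3.2}$$

Condition (3.1) involves only the law of $X$. Three cases illustrate it.

- **Clean risk.** If $\epsilon=0$, then $\Delta=0$ and only the teacher is safe.
- **Euclidean attacks, $X\sim N(0,I_d)$.** Here $\Delta\le\epsilon\|v\|$, so only the teacher is safe when $\epsilon<\sqrt{\pi/2}$. This covers all radii simulated by Xing (2023). The gains seen there must therefore depend on the relation between the teacher and the truth.
- **$\ell_\infty$ attacks, $X\sim N(0,I_d)$.** If the teacher has $j$ nonzero coefficients, then $\Delta\le\epsilon\sqrt j\|v\|$, with equality under slight soft-thresholding. A safe strict improvement thus exists exactly when $j\ge\pi/(2\epsilon^2)$.

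### 3.2 A Weaker Training Attack May Be Preferred

The next theorem identifies all safe versions of the population method.

**Theorem 2 (The $\kappa^2$ Rule).** *Fix the law of $X$ and let $n_2=\infty$. The student is safe for every teacher, attack norm and radius $\epsilon>0$ if and only if*
$$s=0\qquad\text{and}\qquad\rho\le\kappa^2 .$$
*If $\Sigma=I_d$, these conditions are necessary even for Euclidean attacks alone.*

The threshold is $2/\pi$ for Gaussian features with any covariance. For independent random signs with $d\ge2$, it is $1/2$, by the sharp Khintchine inequality of Szarek (1976).

**Remark 2.** The proof of sufficiency only uses that the student's value of (2.1) is at most the teacher's. It therefore covers every iterate of a descent method started at the teacher. It also covers an imperfect generator: if the generated features $X'$ satisfy $\mathbb E|X'^\top v|\ge\kappa'\|v\|_\Sigma$ for all $v$, then $\rho\le\kappa\kappa'$ suffices.

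Copying the teacher is also safe, so we next show that the safe second stage does more than that.

**Proposition 1.** *If $s=0$, $\rho\le1$ and $n_2=\infty$, then*
$$\sqrt{R_\epsilon(\widetilde\theta)}\le\rho^{-1}\min_\theta\sqrt{R_\epsilon(\theta)}+(1+\rho^{-1})\sqrt{R_0(\widehat\theta)} .$$
*For Gaussian features and $d/n_2\le\gamma<1$, the same bound holds with probability at least $1-Ce^{-cn_2}$ after replacing $\rho^{-1}$ by $C\rho^{-1}$. The constants $c,C>0$ depend only on $\gamma$.*

Only the teacher's *clean* risk enters this bound. For example, take $X\sim N(0,I_d)$, $\theta_0=(1,0,\dots,0)^\top$, standard Gaussian noise and a fixed $\ell_\infty$ radius. Let the teacher be least squares on $2d$ labeled samples. Its error is rotation invariant and has length of order one, so its adversarial risk is of order $d$. The safe student with $\rho=2/\pi$ has adversarial risk of order one.

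### 3.3 Finitely Many Generated Samples

With finite $n_2$, the student can also overfit the generated sample. Let $Z\sim N(0,1)$. For $\gamma\in(0,1)$, define $\tau,\mu,\nu$ by
$$\mathbb P(|Z|\le\tau)=\gamma,\qquad \mu=\mathbb E(|Z|-\tau)_+,\qquad \nu=\sqrt{\gamma\mu/\tau}.$$
The following lemma controls this overfitting.

**Lemma 1.** *Let $0<\alpha<\mu/c_0$ and $d\le\gamma n$. Let $G\in\mathbb R^{n\times d}$ have i.i.d. $N(0,1)$ entries, and let $N:\mathbb R^d\to[0,\infty)$ be a deterministic convex function. With probability at least $1-Ce^{-cn}$, every minimizer $v$ of*
$$F(v)=\frac1n\sum_{i=1}^n\big(|(Gv)_i|+N(v)\big)^2$$
*satisfies*
$$\alpha^2\|v\|^2+2c_0\alpha\|v\|N(v)+N(v)^2\le N(0)^2. \tag{3.3}$$
*The constants $c,C>0$ depend only on $(\gamma,\alpha)$.*

The lemma needs no smoothness or strong convexity. It also holds however small the minimizer is, which is what allows an exact comparison of the student with the teacher.

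Define
$$\rho_{\rm fix}(\gamma)=\min\Big\{c_0\nu,\ \frac{\mu}{c_0}\Big\},\qquad \rho_{\rm all}(\gamma)=c_0\mu ,$$
and set both to zero for $\gamma\ge1$.

**Theorem 3 (Sharp Thresholds).** *Let $X\sim N(0,\Sigma)$, $s=0$ and $d\le\gamma n_2$. Fix any covariance, teacher, attack norm and radius. There are $c,C>0$, depending only on $(\gamma,\rho)$, such that:*

1. *If $\rho<\rho_{\rm fix}(\gamma)$, then for each label law, $R_\epsilon(\widetilde\theta)\le R_\epsilon(\widehat\theta)$ with probability at least $1-Ce^{-cn_2}$.*
2. *If $\rho<\rho_{\rm all}(\gamma)$, then with probability at least $1-Ce^{-cn_2}$ the student is safe, so (3.2) holds for all label laws simultaneously.*

*Both thresholds are sharp. Take $\Sigma=I_d$, Euclidean attacks, $\|\widehat\theta\|=1$ and $d=\lfloor\gamma n_2\rfloor\to\infty$.*

3. *If $\rho>\rho_{\rm fix}(\gamma)$, there are $\epsilon>0$, $M\ge0$ and $c'>0$ such that, under $Y=(1+M)X^\top\widehat\theta$, we have $R_\epsilon(\widetilde\theta)\ge R_\epsilon(\widehat\theta)+c'$ with probability tending to one.*
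4. *If $\rho>\rho_{\rm all}(\gamma)$, there is $\epsilon>0$ for which the student is unsafe with probability tending to one.*

| $\gamma=d/n_2$ | $\to0$ | 0.1 | 0.25 | 0.5 | 0.75 | 0.9 | $\ge1$ |
|---|---|---|---|---|---|---|---|
| $\rho_{\rm fix}$ | 0.637 | 0.586 | 0.509 | 0.374 | 0.156 | 0.052 | 0 |
| $\rho_{\rm all}$ | 0.637 | 0.541 | 0.414 | 0.238 | 0.099 | 0.033 | 0 |

*Table 1: The thresholds of Theorem 3, evaluated from their formulas.*

The two branches of $\rho_{\rm fix}$ come from different failures. Above $c_0\nu$, the student can further shrink a teacher that already underestimates the signal. Above $\mu/c_0$, overfitting can damage even an exact teacher. Numerically, the first branch is the smaller one for $\gamma$ below about $0.497$, and the second is smaller beyond that. As $\gamma\to0$, both $\rho_{\rm fix}$ and $\rho_{\rm all}$ tend to $2/\pi$.

## 4 Conclusion and Future Directions

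Generated data can improve the adversarial risk of a linear predictor under every true linear model, which is impossible for the clean risk. The usual second stage lacks this guarantee. Removing the pseudo-label noise and reducing the training radius provides it, and we have found the exact reduction required.

Two extensions remain open. First, our thresholds are sharp in the worst case over teachers, and a known bound on the teacher's error may permit a larger radius. Second, Theorem 3 uses Gaussian features, while Theorem 2 shows that the threshold depends on the feature law. We have not determined the finite-sample threshold for other laws.

## References

- Carmon, Y., Raghunathan, A., Schmidt, L., Liang, P. and Duchi, J. (2019). Unlabeled data improves adversarial robustness. arXiv:1905.13736.
- Celentano, M. and Montanari, A. (2022). Fundamental barriers to high-dimensional regression with convex penalties. *Annals of Statistics*.
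- Dang, H., Patil, P. and Rinaldo, A. (2026). Optimal unconstrained self-distillation in ridge regression. arXiv:2602.17565.
- El Karoui, N., Bean, D., Bickel, P., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. *PNAS*.
- Gowal, S., Rebuffi, S.-A., Wiles, O., Stimberg, F., Calian, D. and Mann, T. (2021). Improving robustness using generated data. arXiv:2110.09468.
- Javanmard, A., Soltanolkotabi, M. and Hassani, H. (2020). Precise tradeoffs in adversarial training for linear regression. arXiv:2002.10477.
- Krijthe, J. and Loog, M. (2018). The pessimistic limits and possibilities of margin-based losses in semi-supervised learning. arXiv:1612.08875.
- Lee, H. and Chung, H. W. (2026). Toward understanding adversarial distillation: Why robust teachers fail. arXiv:2605.21999.
- Loog, M. (2016). Contrastive pessimistic likelihood estimation for semi-supervised classification. *IEEE TPAMI*.
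- Raghunathan, A., Xie, S. M., Yang, F., Duchi, J. and Liang, P. (2020). Understanding and mitigating the tradeoff between robustness and accuracy. arXiv:2002.10716.
- Scetbon, M. and Dohmatob, E. (2023). Robust linear regression: Gradient-descent, early-stopping, and beyond. arXiv:2301.13486.
- Szarek, S. (1976). On the best constants in the Khinchin inequality. *Studia Mathematica*.
- Thrampoulidis, C., Abbasi, E. and Hassibi, B. (2018). Precise error analysis of regularized M-estimators in high dimensions. *IEEE Transactions on Information Theory*.
- Thrampoulidis, C., Oymak, S. and Hassibi, B. (2014). The Gaussian min-max theorem in the presence of convexity. arXiv:1408.4837.
- Xing, Y. (2023). Adversarial training with generated data in high-dimensional regression: An asymptotic study. arXiv:2306.12582.
- Xing, Y., Song, Q. and Cheng, G. (2022). Why do artificially generated data help adversarial robustness. *NeurIPS*.
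- Xing, Y., Zhang, R. and Cheng, G. (2021). Adversarially robust estimate and risk analysis in linear regression. arXiv:2012.10278.

## A Proofs

### A.1 Theorem 1

Let $w=\theta_0-\widehat\theta$. The teacher's residual is $U=X^\top w+\varepsilon$, and the residual of $\theta$ is $U+X^\top v$. Expanding the squares gives
$$R_\epsilon(\theta)-R_\epsilon(\widehat\theta)=H+2\big(w^\top\Sigma v-\Delta\,\mathbb E|U|\big)-2tB, \tag{A.1}$$
where $B=\ell(v)+\mathbb E|U|-\mathbb E|U+X^\top v|\in[0,2\ell(v)]$. Conditional Jensen's inequality and the triangle inequality give
$$\ell(w)\le\mathbb E|U|\le\ell(w)+\mathbb E|\varepsilon|. \tag{A.2}$$

Suppose (3.1) holds. Applying it to $\pm w$ shows $\Delta\ge0$. Hence (A.1) is at most $H$, with equality when $w=0$ and $\varepsilon=0$. Taking $w=v$ in (3.1) gives $\|v\|_\Sigma^2\le\Delta\ell(v)\le\Delta\|v\|_\Sigma$. Therefore
$$\ell(v)\le\|v\|_\Sigma\le\Delta, \tag{A.3}$$
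and $H\le0$.

If (3.1) fails at some $w$, take $\theta_0=\widehat\theta+Mw$. By (A.2), the difference (A.1) equals $2M(w^\top\Sigma v-\Delta\ell(w))+O(1)$, which tends to $+\infty$ with $M$.

For Gaussian features, $\ell=c_0\|\cdot\|_\Sigma$, so (3.1) is equivalent to $\|v\|_\Sigma\le c_0\Delta$. Then $H\le-(1-c_0^2)(\Delta^2+2t\Delta)$, which gives (3.2). ∎

### A.2 Theorem 2 and Proposition 1

**Proof of Theorem 2.** *Sufficiency.* Let $s=0$ and $\rho\le\kappa^2$. Comparing the student with the teacher in (2.1) gives
$$(\ell(v)+\rho t)^2\le\mathbb E(|X^\top v|+\rho t)^2\le\rho^2(t+\Delta)^2.$$
Thus $\ell(v)\le\rho\Delta$. For every $w$,
$$w^\top\Sigma v\le\|w\|_\Sigma\|v\|_\Sigma\le\kappa^{-2}\ell(w)\ell(v)\le\Delta\ell(w),$$
so the student is safe.

*Necessity.* Take $\|\cdot\|_*=\|\cdot\|_\Sigma$ and a teacher with $\|\widehat\theta\|_\Sigma=1$ and $\ell(\widehat\theta)=\kappa$. At $\theta=(1-a)\widehat\theta$, with $a\in[0,1]$, the training loss is
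$$s^2+a^2+2\rho\epsilon(1-a)\,\mathbb E|s\xi+aX^\top\widehat\theta|+\rho^2\epsilon^2(1-a)^2. \tag{A.4}$$

Suppose $s>0$, and choose $\epsilon<1$. The derivative of (A.4) at zero is $-2\rho\epsilon(c_0s+\rho\epsilon)<0$, so the student has $v\ne0$. Then $\Delta\le\epsilon\|v\|_\Sigma<\|v\|_\Sigma$, which violates (A.3).

Suppose $s=0$ and $\rho>\kappa^2$, and choose $\epsilon\in(\kappa/\rho,1/\kappa)$. For general $\theta$, with $a=\|v\|_\Sigma$, the training loss is
$$a^2+2\rho\epsilon\|\theta\|_\Sigma\,\ell(v)+\rho^2\epsilon^2\|\theta\|_\Sigma^2 .$$
A minimizer has $a\le1$, because $\theta=0$ has loss $1$. For given $a\le1$, the choice $v=a\widehat\theta$ minimizes $\ell(v)$ and uniquely minimizes $\|\theta\|_\Sigma$. Every student therefore has this form.

The right derivative of (A.4) at zero is now $2\rho\epsilon(\kappa-\rho\epsilon)<0$, so $a>0$. Condition (3.1) at $w=\widehat\theta$ would require $a\le\epsilon a\kappa$, which is false. ∎

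**Proof of Proposition 1.** Let $J_b(\theta)^2=\mathbb E(|X^\top(\widehat\theta-\theta)|+b\|\theta\|_*)^2$. Minkowski's inequality gives
$$\big|\sqrt{R_\epsilon(\theta)}-J_\epsilon(\theta)\big|\le\sqrt{R_0(\widehat\theta)}.$$
The student minimizes $J_{\rho\epsilon}$, and $\rho J_\epsilon\le J_{\rho\epsilon}\le J_\epsilon$. Hence $J_\epsilon(\widetilde\theta)\le\rho^{-1}J_\epsilon(\theta)$ for every $\theta$, and the first claim follows.

On the event in Lemma 3(i) below, the empirical and population versions of $J_{\rho\epsilon}$ agree up to a factor depending only on $\gamma$, uniformly in $\theta$. This gives the second claim. ∎

### A.3 Gaussian Comparison Tools

For $r,r'\in\mathbb R^n$, write
$$\langle r,r'\rangle=r^\top r'/n,\qquad |r|_2=\langle r,r\rangle^{1/2},\qquad |r|_1=\frac1n\sum_i|r_i|.$$
Let $\mathrm{soft}_x(z)=\mathrm{sign}(z)(|z|-x)_+$ and $\mathrm{clip}_x(z)=z-\mathrm{soft}_x(z)$, acting coordinatewise. Let $g\sim N(0,I_n)$ and $h\sim N(0,I_d/n)$ be independent. "With high probability" (w.h.p.) means with probability at least $1-Ce^{-cn}$, where the constants depend only on the fixed scalar parameters.

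Gaussian integration by parts gives $\mathbb E[Z\,\mathrm{soft}_x(Z)]=\mathbb P(|Z|>x)$. We also use that, for a square-integrable $V\ge0$,
$$x\mapsto\frac{\mathbb E[V(V-x)_+]}{\mathbb E(V-x)_+}\quad\text{is nondecreasing where defined.} \tag{A.5}$$
To see this, let $x<x'$ and weight the law of $V$ by $(V-x)_+$. Under this law, the nondecreasing functions $V$ and $(V-x')_+/(V-x)_+$ are nonnegatively correlated.

We use the following result of Thrampoulidis et al. (2014, Theorem II.1(i) and inequality (21)). For compact sets $S,S'$ and a continuous function $\psi$, let
$$\Phi=\min_{v\in S}\max_{u\in S'}\{u^\top Gv+\psi(v,u)\},$$
$$\phi=\min_{v\in S}\max_{u\in S'}\{\|v\|g^\top u-\sqrt n\|u\|h^\top v+\psi(v,u)\}.$$
Then $\mathbb P(\Phi<x)\le2\mathbb P(\phi\le x)$ for all $x$. If both sets are convex and $\psi$ is convex-concave, then also $\mathbb P(\Phi>x)\le2\mathbb P(\phi\ge x)$.

**Lemma 2.** *Let $S\subset\mathbb R^d$ and $T\subset\mathbb R^n$ be nonempty and compact, with $T$ convex.*

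*(i) $\mathbb P(GS\cap T\ne\emptyset)\le2\,\mathbb P\big(\text{some }(v,r)\in S\times T\text{ has }|r-\|v\|g|_2\le(h^\top v)_+\big)$.*

*(ii) If $S$ is convex, $\mathbb P(GS\cap T=\emptyset)\le2\,\mathbb P\big(\text{no }(v,r)\in S\times T\text{ has }|r-\|v\|g|_2\le h^\top v\big)$.*

*Proof.* Take $S'$ to be the unit ball and $\psi(v,u)=-\max_{r\in T}u^\top r$. Then $\Phi$ is the Euclidean distance between $GS$ and $T$. Let $\delta_v$ be the Euclidean distance from $\|v\|g$ to $T$. The inner maximum in $\phi$ lies between $0$ and $(\delta_v-\sqrt n\,h^\top v)_+$, and equals the latter when $\delta_v>0$. Let $x\downarrow0$ in the two comparison inequalities. ∎

Set $m=\mathbb E\,\mathrm{clip}_\tau(Z)^2=\gamma-\tau\mu$ and
$$f(a)=\frac{\gamma a-\sqrt{m\gamma(a^2-1)}}{\tau},\qquad a\ge1.$$
This function is strictly convex. Its minimizer $a_*$ solves $\gamma(a_*^2-1)=ma_*^2$. Hence $a_*=\nu/\mu>1$ and $f(a_*)=\nu$.

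**Lemma 3.** *Let $e$ be a fixed unit vector.*

*(i) There is $k_0\in(0,1)$, depending only on $\gamma$, such that if $d\le\gamma n$, then w.h.p. $k_0\|v\|\le|Gv|_1\le|Gv|_2\le3\|v\|$ for all $v$.*

*(ii) Let $d\le\gamma n$, $a_1\ge1$ and $0<y<\min_{[1,a_1]}f$. W.h.p., every $v$ with $e^\top v=1$ and $|Gv|_1\le y$ has $\|v\|>a_1$. Consequently, if $0<y<\nu$, then w.h.p. $|Gv|_1\ge y|e^\top v|$ for all $v$.*

*(iii) Let $\liminf d/n\ge\gamma$ and $y>\nu$. With probability tending to one, some $v$ has $e^\top v=1$, $\|v\|\le y/\mu$ and $|Gv|_1\le y$.*

*Proof.* For $u=\mathrm{clip}_x(g)$ and any $a,r$,
$$x|r|_1\ge\langle u,r\rangle\ge a\langle u,g\rangle-|u|_2\,|r-ag|_2. \tag{A.6}$$

(i) Choose $x$ with $\mathbb P(|Z|\le x)>\sqrt\gamma$. By (A.6), w.h.p. every $r$ with $|r-g|_2\le\|h\|$ has $|r|_1$ larger than a constant $k_0\in(0,1)$. Apply Lemma 2(i) to the unit sphere and $T=\{|r|_1\le k_0\}$. The upper bound is the standard Gaussian operator norm bound.

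(ii) If $e^\top v=1$ and $\|v\|=a\le a_1$, then $(h^\top v)_+\le|h^\top e|+\|h\|\sqrt{a^2-1}$. Take $x=\tau$ in (A.6). For any fixed $\eta>0$, w.h.p. all such $v$ and all $r$ with $|r-ag|_2\le(h^\top v)_+$ satisfy $|r|_1\ge f(a)-\eta$. Lemma 2(i) gives the first claim. For the second, use (i) and take $a_1=\max\{1,y/k_0\}$.

(iii) Choose $a\in(a_*,y/\mu)$, so that $ma^2<\gamma(a^2-1)$. Let $h_\perp$ be the component of $h$ orthogonal to $e$, and put
$$v=e+\sqrt{a^2-1}\,h_\perp/\|h_\perp\|,\qquad r=a\,\mathrm{soft}_\tau(g).$$
In probability, $|r|_1\to a\mu<y$ and $|r-ag|_2\to a\sqrt m$. Also $h^\top v\ge\sqrt{\gamma(a^2-1)}-o_P(1)$. Apply Lemma 2(ii) with $S=\{v:e^\top v=1,\ \|v\|\le a\}$ and $T=\{|r|_1\le y\}$. ∎

### A.4 Lemma 1

Fix $\alpha_1\in(\alpha,\mu/c_0)$ and let $A=1/k_0$. For $\beta\in[0,1]$, define
$$L_\beta(r)=\beta|r|_2^2+(1-\beta)|r|_1,\qquad \Lambda_\beta(a)=\beta\alpha_1^2a^2+(1-\beta)c_0\alpha_1a .$$
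For $y>0$ and a closed convex subset $K$ of the ball $\{\|z\|\le A\}$, let
$$S=\{z\in K:\ \|z\|\ge1,\ \Lambda_\beta(\|z\|)\ge y\},$$
and consider the events
$$\mathcal E(K)=\{\text{some }z\in S\text{ has }L_\beta(Gz)\le y\},$$
$$\mathcal F(K)=\{\text{every }z\in K\text{ has }L_\beta(Gz)>(1-\zeta)y\}.$$
Together they say that a point with unusually small training loss for its length is nearly optimal in $K$. We first show that this is unlikely.

**Step 1: one of the two events is exponentially unlikely.** We claim that there are $\zeta\in(0,1)$ and $c,C>0$, depending only on $(\gamma,\alpha_1)$, such that
$$\min\{\mathbb P(\mathcal E(K)),\ \mathbb P(\mathcal F(K))\}\le Ce^{-cn}. \tag{A.7}$$

We may assume $S\ne\emptyset$. Choose $\tau_1>\tau$ with $\mu_1:=\mathbb E(|Z|-\tau_1)_+>c_0\alpha_1$, and let $q_1=\mathbb P(|Z|>\tau_1)$. Applying (A.5) to $V=|Z|$ at $0$ and $\tau_1$ gives
$$\alpha_1<\mu_1/c_0\le q_1<1-\gamma .$$
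Set $\delta=\min\{1-\gamma-q_1,\gamma/4\}$ and $\zeta=\delta^2/(16A^2)$. Below, $\eta>0$ is a sufficiently small constant. The constants in $O(\eta)$ depend only on $(\gamma,\alpha_1)$.

Let
$$\Gamma=\min_{z\in S,\ L_\beta(r)\le y}\big\{|r-\|z\|g|_2-(h^\top z)_+\big\}.$$
This is an $A\sqrt{2/n}$-Lipschitz function of the standard Gaussian vector $(g,\sqrt n h)$. If $\mathbb E\Gamma>\eta$, Gaussian concentration and Lemma 2(i) show that $\mathcal E(K)$ is exponentially unlikely.

Suppose instead that $\mathbb E\Gamma\le\eta$. Let $p$ be the point of $K$ nearest the origin. W.h.p.,
$$\Gamma\le2\eta,\qquad \big||g|_2^2-1\big|\le\eta,\qquad \|h\|^2\le\gamma+\eta\le1,\qquad |h^\top p|\le\eta,$$
$$\langle\mathrm{soft}_{\tau_1}g,g\rangle\le q_1+\eta,\qquad |\mathrm{soft}_{\tau_1}g|_1\ge\mu_1-\eta .$$
Work on this event. Let $(z,r)$ attain $\Gamma$, and put
$$a=\|z\|\in[1,A],\qquad b=|r-ag|_2,\qquad q=\langle r,g\rangle/a.$$

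*Bounding $q$.* The vector $r$ is the projection of $ag$ onto $\{L_\beta\le y\}$. By Lagrange duality, $r=\chi a\,\mathrm{soft}_x(g)$ for some $\chi\in(0,1]$ and $x\ge0$. Since $L_\beta(r)\le\Lambda_\beta(a)$, either $|r|_2\le\alpha_1a$ or $|r|_1\le c_0\alpha_1a$. So at least one of the following cases applies.

- If $|r|_2\le\alpha_1a$, then $q\le\alpha_1|g|_2$.
- If $x\ge\tau_1$, then $q\le\langle\mathrm{soft}_{\tau_1}g,g\rangle\le q_1+\eta$.
- If $x<\tau_1$ and $|r|_1\le c_0\alpha_1a$, then (A.5), applied to the empirical law of the $|g_i|$, gives
$$q=\frac{|r|_1}{a}\cdot\frac{\langle\mathrm{soft}_xg,g\rangle}{|\mathrm{soft}_xg|_1}\le c_0\alpha_1\frac{q_1+\eta}{\mu_1-\eta}.$$

In every case $q\le q_1+O(\eta)$. Since $b|g|_2\ge\langle ag-r,g\rangle=a(|g|_2^2-q)$, we get $b\ge a\gamma-O(\eta)$. In particular $b>3\eta$, so $\Gamma\le2\eta$ implies
$$W:=h^\top(z-p)\ge b-3\eta>0.$$

*Moving toward $p$.* For $\omega\in[0,1]$, let $z_\omega=p+\omega(z-p)\in K$. The projection inequality $p^\top(z-p)\ge0$ gives
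$$a^2-\|z_\omega\|^2\ge(1-\omega^2)\|z-p\|^2\ge\frac{(1-\omega^2)W^2}{\gamma+\eta}. \tag{A.8}$$
At $\omega=0$, this shows $W\le A$ and $\|p\|^2\le(1-\gamma)a^2+O(\eta)<(1-\delta)^2a^2$. We can therefore choose $\omega$ with $a':=\|z_\omega\|=(1-\delta)a$. By (A.8) and direct expansion,
$$\omega^2W^2\ge b^2-\gamma(a^2-a'^2)-O(\eta),$$
$$|r-a'g|_2^2=b^2+2a(a-a')q-(a^2-a'^2)|g|_2^2 .$$
Subtracting, and using $1-\gamma-q_1\ge\delta$, we obtain
$$\omega^2W^2-|r-a'g|_2^2\ge a^2\big[(1-\gamma)(2\delta-\delta^2)-2\delta q_1\big]-O(\eta)\ge\delta^2/2 .$$
Hence $\omega W-|r-a'g|_2\ge\delta^2/(4A)$.

Let $r'=(1-\zeta)r$, so that $L_\beta(r')\le(1-\zeta)y$. Since $|r|_2\le2A$,
$$|r'-a'g|_2\le\omega W-\frac{\delta^2}{4A}+2A\zeta\le\omega W-\eta\le h^\top z_\omega .$$
Such a pair $(z_\omega,r')$ thus exists w.h.p. Lemma 2(ii), applied to $K$ and $\{L_\beta\le(1-\zeta)y\}$, shows that $\mathcal F(K)$ is exponentially unlikely. This proves (A.7).

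**Step 2: all scales at once.** For $D>0$, let
$$K_D=\{z:\ \|z\|\le A,\ N(Dz)\le N(0)-D\}.$$
By convexity of $N$, these sets are closed, convex and decreasing in $D$. For fixed $(\beta,y)$, each of the families $\mathcal E(K_D)$ and $\mathcal F(K_D)$ is therefore monotone in $D$.

Split the values of $D$ according to which event satisfies the bound in (A.7). Within each class, the union of the corresponding events is a countable monotone union, so it satisfies the same bound. Thus
$$\mathbb P\big(\mathcal E(K_D)\cap\mathcal F(K_D)\text{ occurs for some }D>0\big)\le2Ce^{-cn}. \tag{A.9}$$

**Step 3: conclusion.** Work on the event in Lemma 3(i). Let $v$ minimize $F$, and put $D=N(0)-N(v)$. From $F(v)\le F(0)$ and Jensen's inequality,
$$|Gv|_1\le D. \tag{A.10}$$
If $D=0$, then $v=0$ and (3.3) holds. Otherwise, set
$$z=v/D,\qquad \beta=\frac{D}{D+2N(v)},\qquad y_0=L_\beta(Gz).$$
By (A.10), $\|z\|\le A$, so $z\in K_D$. For every $z'\in K_D$,
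$$F(Dz')\le N(v)^2+D\big(D+2N(v)\big)L_\beta(Gz'),$$
with equality at $z'=z$. Hence $z$ minimizes $L_\beta(G\,\cdot)$ over $K_D$, and $F(v)\le F(0)$ gives $y_0\le1$.

Suppose (3.3) fails. This means that
$$\beta\alpha^2\|z\|^2+(1-\beta)c_0\alpha\|z\|>1.$$
It follows that $\|z\|>1$, that $y_0\ge k_0^2$, and that $\Lambda_\beta(\|z\|)>\alpha_1/\alpha>1$.

On the ball of radius $A$, both $L_\beta(Gz')$ and $\Lambda_\beta(\|z'\|)$ are $12A^2$-Lipschitz in $\beta$. Fix in advance a sufficiently fine finite grid in $[0,1]\times(0,2]$, depending only on $(\gamma,\alpha,\alpha_1)$. It contains a point $(\beta',y)$, with $\beta'$ close to $\beta$ and $y$ slightly above $y_0$, such that
$$L_{\beta'}(Gz)\le y\le\Lambda_{\beta'}(\|z\|),\qquad \min_{z'\in K_D}L_{\beta'}(Gz')>(1-\zeta)y .$$
Both $\mathcal E(K_D)$ and $\mathcal F(K_D)$ occur at this grid point. Summing (A.9) over the grid completes the proof. ∎

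### A.5 Theorem 3

Write $n=n_2$, and whiten the features. Thus $v=\Sigma^{1/2}(\widehat\theta-\widetilde\theta)$ and $w=\Sigma^{1/2}(\theta_0-\widehat\theta)$. The objective (2.1) becomes $F$ with
$$N(v)=\rho\epsilon\|\widehat\theta-\Sigma^{-1/2}v\|_*.$$
At the student, $N(v)=\rho t$ and $N(0)=\rho(t+\Delta)$. Inequality (A.10), which holds for every $G$, reads $|Gv|_1\le\rho\Delta$. In particular, $\Delta\ge0$.

**Part 1.** Apply Lemma 1 with $\alpha=\rho<\mu/c_0$. Dividing (3.3) by $\rho^2$ gives $H\le0$.

If $w\ne0$, apply Lemma 3(ii) with $e=w/\|w\|$ and $y=\rho/c_0<\nu$. W.h.p.,
$$|e^\top v|\le c_0|Gv|_1/\rho\le c_0\Delta .$$
Now (A.1) and (A.2) give
$$R_\epsilon(\widetilde\theta)-R_\epsilon(\widehat\theta)\le H+2\big(w^\top v-c_0\Delta\|w\|\big)\le0 .$$

**Part 2.** Apply Lemma 1 with $\alpha=\rho/c_0^2<\mu/c_0$. Since $c_0<1$, (3.3) implies $c_0\alpha\|v\|\le N(0)-N(v)=\rho\Delta$. Thus $\|v\|\le c_0\Delta$, and Theorem 1 applies.

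**Parts 3 and 4.** Write $\widehat\theta=e$, and first let $\gamma<1$. All statements below hold with probability tending to one. Since $\Delta\ge0$ and $\|e-v\|\ge1-e^\top v$,
$$\|v\|\le2,\qquad \Delta\le\epsilon\,e^\top v,\qquad |Gv|_1\le\rho\epsilon\,e^\top v. \tag{A.11}$$

*The student moves whenever $\rho\epsilon>\nu$.* Choose $y\in(\nu,\rho\epsilon)$, and let $z$ be the vector from Lemma 3(iii). Both $\|z\|$ and $|Gz|_2$ are bounded by constants. For small $\omega>0$,
$$F(\omega z)\le(\rho\epsilon)^2-2\rho\epsilon(\rho\epsilon-y)\omega+O(\omega^2).$$
So $\min F$ is below $N(0)^2=(\rho\epsilon)^2$ by a constant. As $F\ge N^2$, there is a constant $c_1>0$ with
$$\Delta\ge c_1. \tag{A.12}$$

*The case $\rho>c_0\nu$.* Choose $\epsilon\in(\nu/\rho,1/c_0)$ and let $Y=(1+M)X^\top e$. By (A.1), (A.11) and (A.12),
$$R_\epsilon(\widetilde\theta)-R_\epsilon(\widehat\theta)\ge2M(e^\top v-c_0\Delta)-C_1\ge2Mc_1(1/\epsilon-c_0)-C_1,$$
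where $C_1$ does not depend on $M$. A large constant $M$ makes this at least $1$.

This argument also proves Parts 3 and 4 for $\gamma\ge1$. Indeed, $\nu(\gamma')\to0$ as $\gamma'\uparrow1$, so we may apply Lemma 3(iii) with any $\gamma'<1$ for which $c_0\nu(\gamma')<\rho$.

*The remaining cases.* Let $k>\mu$. Since $\nu/k<a_*$, we can choose
$$a_1\in\big(\max\{1,\nu/k\},\,a_*\big),$$
and then $\epsilon$ with
$$\nu<\rho\epsilon<\min\{f(a_1),\,ka_1\}.$$
By (A.11) and (A.12), $e^\top v>0$. The function $f$ decreases on $[1,a_*]$, so Lemma 3(ii) applies to $v/(e^\top v)$ with $y=\rho\epsilon$. It gives
$$\|v\|>a_1e^\top v\ge\frac{a_1\Delta}{\epsilon}>\frac{\rho\Delta}{k}. \tag{A.13}$$

If $\rho>\mu/c_0$, take $k=c_0\rho$. Then (A.13) gives $c_0\|v\|>\Delta$. Under $Y=X^\top e$, the change in risk is
$$H\ge(c_0^{-2}-1)\Delta^2\ge(c_0^{-2}-1)c_1^2>0.$$
Together with the case $\rho>c_0\nu$, this proves Part 3.

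If $\rho>c_0\mu$, take $k=\rho/c_0$. Then (A.13) gives $\|v\|>c_0\Delta$, so the student is unsafe by Theorem 1. This proves Part 4. ∎
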